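\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Causal transference plans with a look-ahead]{Causal transference plans with a look-ahead, and the price of information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small For the Cameron-Martin cost, the causal Monge-Kantorovich problem from the Wiener measure has twice the relative entropy as its value. We ask how much is saved when the plan may see the source a time $\delta$ ahead. For every bounded drift, we give asymptotically sharp bounds on the saving by an explicit quadratic form. This form weights by $n/(n+1)$ the $n$-th Wiener chaos of the drift in the last $\delta$ units of time. Neither regularity nor a strong solution is needed. For a semimartingale drift, the saving is, to first order, $\delta/2$ times the expected quadratic variation. As a consequence, entropy, Wasserstein distance and Fisher information give the two end values and the initial slope of a single curve. Exact equivalents, of orders $\sqrt\delta$ and $\delta\log(1/\delta)$, are obtained for drifts with jumps and for Tsirelson's equation. The laws for which a look-ahead saves nothing are characterized.}

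\section*{}
Let $\mu$ be the Wiener measure, and let $\nu$ be a law of finite relative entropy $\Ent(\nu|\mu)$. By F\"ollmer \cite{Fo1}, the evaluation process satisfies under $\nu$
\begin{equation}\label{follmer}
dX_t=dB_t+v_t\,dt,\qquad 2\Ent(\nu|\mu)=\E\int_0^1|v_t|^2dt,
\end{equation}
where $B$ is a Brownian motion, and $v$ a predictable process, in the filtration $(\F_t)$ of $X$. Lassalle \cite[Lemma 5]{La} proved that $2\Ent(\nu|\mu)$ is the least Cameron-Martin cost of a \textit{causal transference plan} from $\mu$ to $\nu$; see also \cite{Le}, and \cite{Fo2,BL} for later developments. Without the causal constraint, the least cost is the squared Wasserstein distance of \cite{FU}. This yields Talagrand's inequality, and Section 6 of \cite{La} suggests reading its deficit as the price of knowing the whole source at time $0$.

The filtrations of \cite{La} are arbitrary, so one may also buy a small part of that information. \textit{What is the price of knowing the source a time $\delta$ in advance?} Endow the target with its natural filtration, and the source with its natural filtration taken at time $(t+\delta)\wedge1$. Denote by $\Pi_\delta(\mu,\nu)$ the corresponding causal plans, and set
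$$P_\delta:=\inf\left\{\int|x-y|_H^2\,d\gamma(x,y)\ \middle|\ \gamma\in\Pi_\delta(\mu,\nu)\right\},\qquad \Delta_\delta:=2\Ent(\nu|\mu)-P_\delta .$$
The \textit{price} $\Delta_\delta$ increases from $\Delta_0=0$ to the deficit $\Delta_1$ in Talagrand's inequality.

The answer involves the following quadratic form in the drift. Let $\C_n(s)$ be the $L^2$-closure of the polynomials of degree at most $n$ in the increments of $B$ after time $s$, with bounded $\F_s$-measurable coefficients. Define
\begin{equation}\label{Qintro}
Q_\delta:=\sum_{n\ge0}\frac1{(n+1)(n+2)}\int_0^1\dist_{L^2}\big(v_t,\C_n((t-\delta)^+)\big)^2dt .
\end{equation}
A component of $v_t$ in the $n$-th chaos of the last $\delta$ units of time thus has weight $n/(n+1)$. A component which the increments of $B$ do not determine has weight $1$. Our main result (Theorem~\ref{main}) states that, if $|v|\le M$,
\begin{equation}\label{mainintro}
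(1-\eps)\,Q_{(1-\eps)\delta}\le\Delta_\delta\le(1+\eps)\,Q_{(1+\eps)\delta}\qquad\text{whenever } M^2\delta\le c(\eps).
\end{equation}
The constant $c(\eps)>0$ depends neither on $\nu$ nor on the dimension. In particular $\Delta_\delta\sim Q_\delta$ as soon as $Q$ is regularly varying at $0$. We do not know whether the factors $1\pm\eps$ in the indices can be removed in general.

The paper has two parts. The first one (Sections~\ref{s1}--\ref{s4}) proves (\ref{mainintro}). Section~\ref{s1} fixes the notation, and Section~\ref{s2} writes the price as a convex function of the drift. Section~\ref{s3} contains the key estimate (Proposition~\ref{key}), which holds for any square integrable drift. Section~\ref{s4} deduces (\ref{mainintro}). It also shows, for all $\nu$ of finite entropy and all $\delta$, that $\Delta_\delta=0$ if and only if the drift acts with a delay of at least $\delta$ (Theorem~\ref{rigid}).

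Behind the proof is the known fact that the Wasserstein distance linearizes to a negative Sobolev norm \cite{OV,Lo,Pe}. It does not apply directly, since $\nu$ is not close to $\mu$. Nor is it enough to cut time into disjoint blocks of length $\delta$, which discards half of the look-ahead. We compose optimal plans on \textit{overlapping} windows, backwards in time, and we show that their displacements are almost orthogonal.

The second part (Sections~\ref{s5} and~\ref{s6}) computes prices. If the drift has a martingale part $\int\sigma\,dB$ and a negligible remainder, then $\Delta_\delta/\delta\to\frac12\E\int_0^1|\sigma_t|^2dt$ (Theorem~\ref{slope}). Let $\mathcal N$ be the standard Gaussian law on $\R^d$, and let $\nu$ be Brownian motion conditioned to have a centred law $f\mathcal N$ at time $1$. Corollary~\ref{fisher} gives
$$P_0=2\Ent(f\mathcal N|\mathcal N),\qquad P_1=W_2^2(\mathcal N,f\mathcal N),\qquad \frac{dP_\delta}{d\delta}\Big|_{\delta=0^+}=-\frac12\,\mathcal I(f),$$
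where $\mathcal I(f)$ is the relative Fisher information, finite or not. In Section~\ref{s6}, we obtain exact equivalents of $\Delta_\delta$ for Markovian drifts with jumps and for Tsirelson's equation.

Plans which are causal up to a time shift were used by Bartl, Beiglb\"ock, Pammer, Schrott and Zhang \cite{BBPSZ} to metrize the adapted weak topology. Jiang and Lim \cite{JL} prove the stability of causal transport under vanishing time shifts. Acciaio, Backhoff-Veraguas and Zalashko \cite{ABZ} enlarge the filtration of the target, and bound the value of information in optimization problems by transport costs. An investment problem with a fixed look-ahead is solved in \cite{BDR}, and the full deficit in Talagrand's inequality on $\R^d$ is bounded from below through the F\"ollmer drift in \cite{Mi}. To our knowledge, the price of a short look-ahead, for a prescribed law of the whole path, has not been determined before.

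\section{Preliminaries and notation}\label{s1}
\subsection{Framework}
$W$ is the space of continuous paths $[0,1]\to\R^d$ which start at $0$, and $H$ is its Cameron-Martin space. The norm $|\cdot|_H$, set to $+\infty$ outside $H$, is lower semi-continuous on $W$. \textit{An element $a$ of $H$ is identified with its derivative.} Thus $a_t$ is the derivative at time $t$, and $y+a$ is the path $y+\int_0^\cdot a_sds$.

\textit{Throughout, $\nu$ has finite entropy.} We work on $\Omega:=W\times[0,1]^{\mathbb N}$, with a probability $\PP$ under which the coordinates $X,\xi_1,\xi_2,\dots$ are independent, $X$ has law $\nu$, and the $\xi_k$ are uniform. Every plan from $\mu$ to $\nu$ is the law of a pair $(Z,X)$, for some $Z$ defined on $\Omega$. The completed natural filtration $(\F_t)$ of $X$ is right-continuous, because $\nu\ll\mu$. The processes $B$ and $v$ are given by (\ref{follmer}).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\PP;H)$. Its $(\F_t)$-predictable elements form the subspace $L^2_a$. The spaces $\C_n(s)$ of the introduction increase with $n$ and with $s$. Distances to them are taken in $L^2(\PP)$, componentwise for vectors.

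\subsection{Gaussian calculus on an interval}
Given $I=[s,t]$, let $(W_I,H_I,\mu_I)$ be the Wiener space over $I$, with $H_I\subset H$, and let $\nabla$ be its gradient. For a path $y$, set $y^I:=(y_u-y_s)_{u\in I}$. We refer to \cite{Nu} for chaos expansions and for the Clark-Ocone formula. If $f\in L^2(\mu_I)$ is centred, with chaos components $f_n$, set
\begin{equation}\label{neg}
|f|_-^2:=\sum_{n\ge1}\frac1n|f_n|^2_{L^2}=\sup\left\{\Big(\int f\psi\,d\mu_I\Big)^2\ \middle|\ \int|\nabla\psi|_H^2\,d\mu_I\le1\right\},
\end{equation}
where $\psi$ may be restricted to centred polynomials.

For a bounded Borel $g$, Mehler's formula
$$T_rg(y):=\int g\big(e^{-r}y+\sqrt{1-e^{-2r}}\,z\big)\,d\mu_I(z)$$
defines $T_rg$ at \textit{every} $y$. The operator $T_r$ multiplies the $n$-th chaos by $e^{-nr}$. By the Cameron-Martin formula, $h\mapsto T_rg(y+h)$ is smooth on $H_I$ for every $y$ and $r>0$. Its gradient is bounded, and its Hessian satisfies
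\begin{equation}\label{hess}
|\nabla^2T_rg(y)|_{op}\le\frac{2e^{-2r}}{1-e^{-2r}}\sup|g| .
\end{equation}

The next lemma is the Wiener space form of an estimate of Loeper \cite{Lo} and Peyre \cite{Pe}. We include the usual Hopf-Lax proof.

\begin{lemma}\label{peyre}
Let $\rho_0,\rho_1$ be bounded probability densities for $\mu_I$, with $\rho_0,\rho_1\ge c>0$. There is a plan between $\rho_0\mu_I$ and $\rho_1\mu_I$ of cost at most $c^{-1}|\rho_1-\rho_0|_-^2$.
\end{lemma}
\begin{proof}
First replace $\mu_I$ by a finite dimensional standard Gaussian law. For $\varphi$ bounded and Lipschitz, $\varphi_\theta(y):=\inf_x\{\varphi(x)+|x-y|^2/2\theta\}$ is Lipschitz in $(\theta,y)$, and $\partial_\theta\varphi_\theta=-\frac12|\nabla\varphi_\theta|^2$ a.e. With $\rho_\theta:=(1-\theta)\rho_0+\theta\rho_1$, we get from (\ref{neg})
\begin{align*}
\int\varphi_1\rho_1-\int\varphi\rho_0&=\int_0^1\Big(\int\varphi_\theta(\rho_1-\rho_0)-\frac12\int|\nabla\varphi_\theta|^2\rho_\theta\Big)d\theta\\
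&\le\frac1{2c}|\rho_1-\rho_0|_-^2 .
\end{align*}
The Kantorovich duality gives the claim in this case.

In general, take the conditional expectations of $\rho_0,\rho_1$ given the first $j$ Gaussian coordinates in an orthonormal basis of $H_I$. This preserves the lower bound, and does not increase $|\rho_1-\rho_0|_-$. Plans which move only these coordinates then achieve the stated bound. Their marginals converge in total variation as $j\to\infty$. We conclude by tightness and lower semi-continuity.
\end{proof}

\section{Transference plans with a look-ahead, and their price}\label{s2}
In this section the target $X$ is kept fixed, and the source is written $Z=B+w$. The constraint then bears on $w$ alone, so that the price extends to a convex function on $L^2_a$. This will allow us to truncate the drift without changing the filtration. We also let the look-ahead vary with time.

\subsection{Definitions}
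\begin{definition}
A schedule is a non-decreasing map $\kappa:[0,1)\to[0,1)$ such that $\kappa(t)\le t$. A Brownian motion $Z$ on $\Omega$ is $\kappa$-admissible if, for all $t<1$, its increments after $t$ are independent of $\F_{\kappa(t)}\vee\sigma(Z_s,s\le t)$. We denote by $\A_\kappa$ the set of $w\in L^2(\PP;H)$ such that $B+w$ is a $\kappa$-admissible Brownian motion. For $a\in L^2_a$, set $\tilde a_t:=a_t-\E[a_t|\F_{\kappa(t)}]$, $V_\kappa(a):=\|\tilde a\|^2$, and
\begin{align*}
\Delta_\kappa(a)&:=\|a\|^2-\dist(a,\A_\kappa)^2=\sup_{w\in\A_\kappa}\big(2\langle a,w\rangle-\|w\|^2\big),\\
Q_\kappa(a)&:=\sum_{n\ge0}\frac1{(n+1)(n+2)}\int_0^1\dist\big(a_t,\C_n(\kappa(t))\big)^2dt .
\end{align*}
The index $\delta$ stands for the schedule $(t-\delta)^+$, and the argument is omitted when $a=v$.
\end{definition}

This agrees with the introduction. Indeed, by \cite[Lemma 4]{La}, a plan from $\mu$ to $\nu$, realized as $(Z,X)$, is in $\Pi_\delta(\mu,\nu)$ if and only if $\F_s$ and $Z$ are conditionally independent given $(Z_u)_{u\le (s+\delta)\wedge1}$, for all $s$. As $Z$ has independent increments, this is admissibility for the schedule $(t-\delta)^+$. Moreover $X-Z=v-w$, so that $P_\delta=\dist(v,\A_\delta)^2$.

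\subsection{Elementary properties}
\begin{lemma}\label{basic}
Let $\kappa$ be a schedule, and $a,b\in L^2_a$.
\begin{enumerate}[(i)]
\item We have $\Delta_\kappa(a)=\Delta_\kappa(\tilde a)$, $Q_\kappa(a)=Q_\kappa(\tilde a)$, and
$$0\le\Delta_\kappa(a)\le V_\kappa(a),\qquad \tfrac12V_\kappa(a)\le Q_\kappa(a)\le V_\kappa(a).$$
\item For $\Phi=\Delta_\kappa$ or $\Phi=Q_\kappa$, $|\Phi(a)-\Phi(b)|\le4\|\tilde a-\tilde b\|\max(\|\tilde a\|,\|\tilde b\|)$.
\item $\Delta_\kappa(a)$, $Q_\kappa(a)$ and $V_\kappa(a)$ are non-increasing in $\kappa$.
\item $\Delta_\kappa(\lambda a)\le\lambda\Delta_\kappa(a)$ for $\lambda\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w\in\A_\kappa$ and $s<t$. The increments of $B$ and of $B+w$ on $[s,t]$ are centred and independent of $\F_{\kappa(s)}$. Hence $w$ is orthogonal to $\chi1_{(s,t]}$, for all $\chi\in L^2(\F_{\kappa(s)})$. The process $a-\tilde a$ is a limit of sums of such terms: replace it, on each dyadic interval, by its average on the preceding one. Therefore $\langle a,w\rangle=\langle\tilde a,w\rangle$. As $0\in\A_\kappa$, this proves (i) for $\Delta_\kappa$. It also shows that the supremum may be restricted to $\|w\|\le2\|\tilde a\|$, whence (ii) for $\Delta_\kappa$.

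The weights in $Q_\kappa$ sum to $1$, the first one is $1/2$, and $\dist(a_t,\C_0(\kappa(t)))^2=\E|\tilde a_t|^2$. This gives (i) for $Q_\kappa$, and (ii) follows since $\sqrt{Q_\kappa}$ is a seminorm. Assertions (iii) and (iv) follow from the definitions.
\end{proof}

\section{The price under a staircase schedule}\label{s3}
Here the information arrives by blocks. We first assume that the drift is small on each block. Lemma~\ref{lower} then bounds the cost from below by means of test functions, and Lemma~\ref{upper} builds a plan which almost attains this bound. Proposition~\ref{key} removes the smallness assumption by a stopping argument.

\subsection{Assumptions}
Given $h>0$ and an integer $m\ge1$, set $p:=\lceil1/h\rceil$, $t_k:=kh\wedge1$ and $s_k:=((k-m)h)^+$. For $1\le k\le p$, we call $J_k:=[t_{k-1},t_k]$ a \textit{block}, and $I_k:=[s_k,t_k]$ a \textit{window}. A window consists of at most $m$ blocks, and a block lies in at most $m$ windows.

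\begin{definition}
The staircase of mesh $h$ and order $m$ is the schedule equal to $s_k$ on $[t_{k-1},t_k)$. Given $\eta\in(0,1/2]$, we say that $b\in L^2_a$ is $\eta$-small if, a.s. and for all $k$,
$$\sup_{t\in J_k}\Big|\int_{t_{k-1}}^tb_u\cdot dB_u\Big|\le\eta\qquad\text{and}\qquad\int_{J_k}|b_u|^2du\le\eta^2 .$$
\end{definition}

\textit{In this section $\kappa$ is a staircase of order $m$, and $C$ denotes constants which depend only on $m$.} Until Proposition~\ref{key}, $b$ is $\eta$-small. We set
$$S_k:=\int_{J_k}b\cdot dB,\qquad\alpha_k^2:=\E S_k^2,\qquad R:=\|b\|^2-Q_\kappa(b).$$
Thus $\sum_k\alpha_k^2=\|b\|^2$, and we have to compare $\dist(b,\A_\kappa)^2$ with $R$.

\subsection{Test functions, and the lower bound on the cost}
Functions on $W_{I_k}$ are allowed to depend on $\omega$, in an $\F_{s_k}$-measurable way. For such functions, we write $f(y)$ for $f(\omega,y^{I_k})$, and
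$$(f,g)_k:=\E\int fg\,d\mu_{I_k},\qquad\|f\|_{k,-}^2:=\E|f|_-^2 .$$
Define $g_k$, with $|g_k|\le\eta$, by $g_k(B)=\E[S_k|\F_{s_k}\vee\sigma(B^{I_k})]$.

Let $\pi_n$ be the projection on $\C_n(s_k)\ominus\C_{n-1}(s_k)$, where $\C_{-1}:=\{0\}$. Testing against iterated It\^o integrals gives $\pi_0S_k=0$ and $\pi_{n+1}S_k=\int_{J_k}\pi_nb_t\cdot dB_t$. Since $\sum_{j\ge n}\frac1{(j+1)(j+2)}=\frac1{n+1}$, we obtain
\begin{equation}\label{Rg}
\sum_k\|g_k\|_{k,-}^2=\sum_k\int_{J_k}\sum_{n\ge0}\frac{\E|\pi_nb_t|^2}{n+1}\,dt=R .
\end{equation}
Moreover $\|g_k\|_{k,-}^2\le(g_k,g_k)_k\le\alpha_k^2$.

Write $W_{I_k}=W_{[s_k,t_{k-1}]}\times W_{J_k}$. As $\E[S_k|\F_{t_{k-1}}]=0$, we have
\begin{equation}\label{centred}
\int g_k(\omega,y,z)\,d\mu_{J_k}(z)=0
\end{equation}
for almost all $(\omega,y)$. We set $g_k:=0$ for the exceptional $(\omega,y)$, so that (\ref{centred}) holds everywhere. Define
$$F_k:=\int_\eta^{1/\eta}T_rg_k\,dr,\qquad G_k:=\nabla F_k(B)\in H_{I_k},\qquad G:=\sum_kG_k .$$
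The function $F_k$ is bounded. By Mehler's formula, it also satisfies (\ref{centred}) for every $(\omega,y)$. By (\ref{hess}), we have everywhere
\begin{equation}\label{hessF}
|\nabla^2F_k|_{op}\le-\eta\log(1-e^{-2\eta})\le\eta\log(1/\eta)\le\sqrt\eta .
\end{equation}

\begin{lemma}\label{G}
The $G_k$ are pairwise orthogonal, and $\langle b,G_k\rangle=(g_k,F_k)_k$. Moreover $\|G_k\|\le\|g_k\|_{k,-}$, and
\begin{equation}\label{almost}
2(g_k,F_k)_k-\|G_k\|^2\ge\|g_k\|_{k,-}^2-2\eta\alpha_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Differentiate (\ref{centred}), written for $F_k$, with respect to $y$. This shows that the restriction of $G_k$ to $[0,t_{k-1}]$ has zero mean given $\F_{t_{k-1}}$. For $j<k$, $G_j$ is $\F_{t_{k-1}}$-measurable and vanishes after $t_{k-1}$, so $\langle G_j,G_k\rangle=0$. For the same reason, $\langle b,G_k\rangle=\E\int_{J_k}b_t\cdot(G_k)_t\,dt$, and the Clark-Ocone formula reads
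$$F_k(B)=\int_{J_k}\E[(G_k)_t|\F_t]\cdot dB_t .$$
Hence $\langle b,G_k\rangle=\E[S_kF_k(B)]=(g_k,F_k)_k$.

The map $g_k\mapsto F_k$ multiplies the $n$-th chaos by $\theta_n/n$, where $\theta_n:=e^{-n\eta}-e^{-n/\eta}\in[0,1]$. Let $c_n$ be the squared norm of the $n$-th chaos of $g_k$. Then
$$\|G_k\|^2=\sum_{n\ge1}\frac{\theta_n^2c_n}n,\qquad\|g_k\|_{k,-}^2-2(g_k,F_k)_k+\|G_k\|^2=\sum_{n\ge1}\frac{(1-\theta_n)^2c_n}n .$$
Finally, $(1-\theta_n)^2\le1-\theta_n\le n\eta+e^{-1/\eta}\le2n\eta$.
\end{proof}

\begin{lemma}\label{lower}
We have $\dist(b,\A_\kappa)^2\ge R-C\sqrt\eta\,\|b\|^2$.
\end{lemma}
\begin{proof}
Let $w\in\A_\kappa$ and $Z:=B+w$. We may assume $\|w\|\le2\|b\|$, since otherwise $\|b-w\|^2\ge\|b\|^2\ge R$. By admissibility at time $t_{k-1}$, $Z^{J_k}$ is a Brownian motion independent of $\F_{s_k}\vee\sigma(Z_u,u\le t_{k-1})$. Thus (\ref{centred}) gives $\E F_k(Z)=0$, and likewise $\E F_k(B)=0$. Taylor's formula and (\ref{hessF}) yield
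$$|\langle G_k,w\rangle|\le\frac{\sqrt\eta}2\,\E\int_{I_k}|w_t|^2dt .$$
Summing, $|\langle G,w\rangle|\le2m\sqrt\eta\|b\|^2$. By Lemma~\ref{G} and (\ref{Rg}),
\[\|b-w\|^2\ge2\langle b-w,G\rangle-\|G\|^2\ge R-(2\eta+4m\sqrt\eta)\|b\|^2 .\qedhere\]
\end{proof}

\subsection{Composition of plans on overlapping windows}
Set $U:=B+b$. Let $\rho_k\mu_{I_k}$ be the conditional law of $U^{I_k}$ given $\F_{s_k}$. Let $\rho'_k\mu_{I_k}$ be the product of the conditional law of $U^{[s_k,t_{k-1}]}$ given $\F_{s_k}$ with $\mu_{J_k}$. The next lemma shows that these densities exist, and that $g_k$ is the main part of their difference.

\begin{lemma}\label{dens}
The densities $\rho_k,\rho_k'$ take their values in $[e^{-2m\eta},e^{2m\eta}]$, and $\|\rho_k-\rho'_k-g_k\|_{k,-}\le C\eta\alpha_k$.
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, set $\Lambda_j^\theta:=\exp(-\theta S_j-\frac{\theta^2}2\int_{J_j}|b_t|^2dt)$, so that $|\log\Lambda_j^\theta|\le2\eta$. Weight $\PP$ by the product of the $\Lambda_j^\theta$ over the blocks of $I_k$. This does not change $\PP$ on $\F_{s_k}$. By Girsanov's theorem, it makes $(B+\theta b)^{I_k}$ a Brownian motion independent of $\F_{s_k}$. Hence, under $\PP$, this path has a conditional density given $\F_{s_k}$ with values in $[e^{-2m\eta},e^{2m\eta}]$. This covers $\rho_k$, and also $\rho_k'$, which is a partial average of $\rho_k$.

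Write $\Lambda:=\Lambda_k^1$. By Girsanov's theorem again, $\rho_k'$ is the conditional density of $U^{I_k}$ under $\Lambda\PP$. Moreover $1-\Lambda=\int_{J_k}\E[\Lambda|\F_t]\,b_t\cdot dB_t$. Thus
$$|1-\Lambda|_{L^2(\PP)}\le e^{2\eta}\alpha_k,\qquad|1-\Lambda-S_k|_{L^2(\PP)}\le(e^{2\eta}-1)\alpha_k .$$
Let $\psi$ be a centred polynomial on $W_{I_k}$, with bounded $\F_{s_k}$-measurable coefficients, such that $\E\int|\nabla\psi|_H^2d\mu_{I_k}\le1$. Then $\E\psi(B)^2\le1$. We have
$$\psi(U)-\psi(B)=\int_0^1\langle\nabla\psi(B+\theta b),b\rangle_H\,d\theta,\qquad\int_{I_k}|b_t|^2dt\le m\eta^2 .$$
So the bound on the densities gives $|\psi(U)-\psi(B)|_{L^2(\PP)}\le\sqrt m\,\eta\,e^{m\eta}$. Therefore
$$(\rho_k-\rho_k'-g_k,\psi)_k=\E[(1-\Lambda)(\psi(U)-\psi(B))]+\E[(1-\Lambda-S_k)\psi(B)]$$
is at most $C\eta\alpha_k$. Take the supremum over $\psi$.
\end{proof}

\begin{lemma}\label{upper}
We have $\dist(b,\A_\kappa)^2\le R+C\eta^{1/4}\|b\|^2$.
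\end{lemma}
\begin{proof}
\textit{Construction.} For each $\omega$, Lemma~\ref{peyre} provides a plan from $\rho_k\mu_{I_k}$ to $\rho'_k\mu_{I_k}$, of cost at most $e^{2m\eta}|\rho_k-\rho_k'|_-^2$. It can be chosen $\F_{s_k}$-measurably. Indeed, the relation ``$\gamma$ has marginals $(\beta,\beta')$ and cost at most $r$'' is closed, with compact sections in $\gamma$. It therefore has a Borel selector \cite[Theorem 18.18]{Ke}.

We define paths $Y_k$ on $[0,t_k]$ by backward induction, starting from $Y_p:=U$, in such a way that
\begin{equation}\label{ind}
\text{given $\F_{s_k}$, the path $Y_k$ has the conditional law of $U|_{[0,t_k]}$.}
\end{equation}
Note that (\ref{ind}) forces $Y_k=U$ on $[0,s_k]$.

Assume that $Y_k$ is a function of $X,\xi_{k+1},\dots,\xi_p$ which satisfies (\ref{ind}). Apply the kernel of the selected plan to $Y_k^{I_k}$, using $\xi_k$ as randomization. This gives an $H_{I_k}$-valued $\zeta_k$, measurable for $\F_{s_k}\vee\sigma(Y_k,\xi_k)$, such that $(Y_k-\zeta_k)^{I_k}$ has conditional density $\rho'_k$ given $\F_{s_k}$. Set
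$$Y_{k-1}:=(Y_k-\zeta_k)|_{[0,t_{k-1}]},\qquad Z^{J_k}:=(Y_k-\zeta_k)^{J_k}.$$
By the definition of $\rho_k'$, the paths $Y_{k-1}$ and $U|_{[0,t_{k-1}]}$ have the same conditional law given $\F_{s_k}$, and hence given $\F_{s_{k-1}}$. So the induction proceeds.

\textit{Admissibility.} By the definition of $\rho'_k$ again, $Z^{J_k}$ is a Brownian motion independent of $\F_{s_k}\vee\sigma(Y_{k-1},\xi_1,\dots,\xi_{k-1})$. The paths $Z^{J_j}$, $j<k$, are measurable for this sigma-field. Thus the concatenation $Z$ of the $Z^{J_k}$ is a $\kappa$-admissible Brownian motion. We have $Y_k=U-\sum_{j>k}\zeta_j$ on $[0,t_k]$, and $Z=U-\zeta$, where $\zeta:=\sum_k\zeta_k$. By Lemma~\ref{dens},
\begin{equation}\label{zeta}
\|\zeta_k\|^2\le e^{2m\eta}\|\rho_k-\rho_k'\|_{k,-}^2\le\|g_k\|_{k,-}^2+C\eta\alpha_k^2 .
\end{equation}
In particular $b-\zeta\in\A_\kappa$, and $\dist(b,\A_\kappa)\le\|\zeta\|$.

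\textit{Almost orthogonality.} We show that $\zeta_k$ is close to $G_k$. On $I_k$, every point of the segment from $Y_k$ to $Y_k-\zeta_k$ is within $H_{I_k}$-distance
$$r_k:=\Big(\int_{I_k}|b_t|^2dt\Big)^{1/2}+\sum_{k\le j<k+m,\ j\le p}|\zeta_j|_H$$
of $B^{I_k}$. By (\ref{zeta}), $\sum_k\E r_k^2\le C\|b\|^2$. By (\ref{hessF}),
$$\big|F_k(Y_k)-F_k(Y_k-\zeta_k)-\langle G_k,\zeta_k\rangle_H\big|\le\sqrt\eta\,r_k^2 .$$
The expectation of $F_k(Y_k)-F_k(Y_k-\zeta_k)$ is $(\rho_k-\rho'_k,F_k)_k$. By Lemma~\ref{dens}, it differs from $(g_k,F_k)_k$ by at most $C\eta\alpha_k\|G_k\|\le C\eta\alpha_k^2$. Hence
$$\sum_k\langle G_k,\zeta_k\rangle\ge\sum_k(g_k,F_k)_k-C\sqrt\eta\,\|b\|^2 .$$
Together with (\ref{zeta}) and (\ref{almost}), this yields
\begin{align*}
\sum_k\|\zeta_k-G_k\|^2&\le\sum_k\big(\|g_k\|_{k,-}^2-2(g_k,F_k)_k+\|G_k\|^2\big)+C\sqrt\eta\,\|b\|^2\\
&\le C\sqrt\eta\,\|b\|^2 .
\end{align*}
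As a block lies in at most $m$ windows, $\|\zeta-G\|^2\le m\sum_k\|\zeta_k-G_k\|^2$. By Lemma~\ref{G} and (\ref{Rg}), $\|G\|^2\le R\le\|b\|^2$. Therefore $\|\zeta\|\le\sqrt R+C\eta^{1/4}\|b\|$, which proves the lemma.
\end{proof}

\subsection{Arbitrary drifts}
\begin{proposition}\label{key}
Given $\eps>0$ and $m\ge1$, there is a constant $K=K(\eps,m)$ with the following property. For every staircase $\kappa$ of order $m$, and every $a\in L^2_a$,
$$|\Delta_\kappa(a)-Q_\kappa(a)|\le\eps V_\kappa(a)+K\sum_k\E[e_k(e_k\wedge1)],\qquad e_k:=\int_{J_k}|\tilde a_t|^2dt .$$
\end{proposition}
\begin{proof}
By Lemma~\ref{basic}(i), we may assume $a=\tilde a$. Given $\eta\in(0,1/2]$, set
$$\tau_k:=t_k\wedge\inf\Big\{t\ge t_{k-1}\ \Big|\ \Big|\int_{t_{k-1}}^ta\cdot dB\Big|\ge\eta\ \text{ or }\int_{t_{k-1}}^t|a_u|^2du\ge\eta^2\Big\}.$$
Let $b_t:=a_t1_{\{t\le\tau_k\}}$ on $(t_{k-1},t_k]$. Then $b$ is $\eta$-small, and $\|b\|\le\|a\|$. By Lemmas~\ref{lower}, \ref{upper} and~\ref{basic}(ii),
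\begin{align*}
|\Delta_\kappa(a)-Q_\kappa(a)|&\le C\eta^{1/4}\|a\|^2+8\|a\|\,\|a-b\|\\
&\le\Big(C\eta^{1/4}+\frac\eps3\Big)\|a\|^2+\frac{48}\eps\|a-b\|^2 .
\end{align*}
The inequalities of Doob and Markov give $\PP(\tau_k<t_k)\le2\eta^{-2}\E e_k$. For $\lambda\in(0,1]$, distinguishing whether $e_k\le\lambda$ or not, we obtain
$$\|a-b\|^2\le\sum_k\E[e_k1_{\{\tau_k<t_k\}}]\le\frac{2\lambda}{\eta^2}\|a\|^2+\frac1\lambda\sum_k\E[e_k(e_k\wedge1)] .$$
Choose $\eta$ with $C\eta^{1/4}\le\eps/3$, and then $\lambda$ with $96\lambda/(\eps\eta^2)\le\eps/3$.
\end{proof}

\section{The price of a constant look-ahead}\label{s4}
A constant look-ahead lies between two staircases. This gives Theorem~\ref{main}, for short look-aheads. Convexity then gives Theorem~\ref{rigid}, for look-aheads of any length.

Given $\delta>0$ and $m\ge1$, set $h:=\delta/m$. Let $\kappa$ and $\kappa'$ be the staircases of mesh $h$, and of orders $m$ and $m+1$. Then
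$$(t-\delta-h)^+\le\kappa'(t)\le(t-\delta)^+\le\kappa(t)\le(t-\delta+h)^+ .$$
By Lemma~\ref{basic}(iii), for $\Phi=\Delta$, $Q$ or $V$,
\begin{equation}\label{sand}
\Phi_{\delta-h}(a)\le\Phi_\kappa(a)\le\Phi_\delta(a)\le\Phi_{\kappa'}(a)\le\Phi_{\delta+h}(a).
\end{equation}

\subsection{Short look-aheads}
\begin{theorem}\label{main}
For every $\eps\in(0,1)$, there is a $c(\eps)>0$, depending on $\eps$ only, with the following property. If $a\in L^2_a$ satisfies $|a_t|\le M$, and if $M^2\delta\le c(\eps)$, then
$$(1-\eps)\,Q_{(1-\eps)\delta}(a)\le\Delta_\delta(a)\le(1+\eps)\,Q_{(1+\eps)\delta}(a).$$
In particular, (\ref{mainintro}) holds for every $\nu$ with a bounded drift.
\end{theorem}
\begin{proof}
Take $m:=\lceil1/\eps\rceil$. Let $K$ be the larger of $K(\eps/4,m)$ and $K(\eps/4,m+1)$, and set $c(\eps):=\eps/(16K)$. For both staircases, $e_k\le4M^2\delta$. Proposition~\ref{key} and Lemma~\ref{basic}(i) give
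$$|\Delta_\kappa(a)-Q_\kappa(a)|\le\frac\eps2V_\kappa(a)\le\eps Q_\kappa(a),$$
and likewise for $\kappa'$. We conclude by (\ref{sand}), since $h\le\eps\delta$.
\end{proof}

\subsection{Look-aheads of any length}
\begin{theorem}\label{rigid}
Let $\nu$ have finite entropy, and let $\delta>0$.
\begin{enumerate}[(i)]
\item $P_\delta=2\Ent(\nu|\mu)$ if and only if $v_t$ is $\F_{(t-\delta)^+}$-measurable for almost all $t$.
\item If $|v|\le M$, then, with a universal constant $c>0$,
$$\frac c{1+M\sqrt\delta}\,V_{\delta/2}\le\Delta_\delta\le V_\delta .$$
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{basic}(i), $0\le\Delta_\delta\le V_\delta$, and the measurability in (i) means that $V_\delta=0$. Assume $V_\delta>0$. As $(\F_t)$ is right-continuous, $V_\kappa\ge V_{\delta-h}>0$ for $m$ large. Apply Proposition~\ref{key} to $\lambda v$, with $\eps=1/4$. With $e_k$ computed from $v$,
$$\Delta_\kappa(\lambda v)\ge\lambda^2\Big(\frac14V_\kappa-K\sum_k\E[e_k(\lambda^2e_k\wedge1)]\Big).$$
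This is positive for small $\lambda>0$, by dominated convergence. By Lemma~\ref{basic}(iv) and (\ref{sand}), $\Delta_\delta>0$. This proves (i).

For (ii), take $\lambda:=\min\big(1,\sqrt{c(1/2)/(M^2\delta)}\big)$. Theorem~\ref{main} applies to $\lambda v$, so that
\[\Delta_\delta\ge\lambda^{-1}\Delta_\delta(\lambda v)\ge\tfrac\lambda2\,Q_{\delta/2}\ge\tfrac\lambda4\,V_{\delta/2}.\qedhere\]
\end{proof}

\begin{remark}
For $\delta=1$, (i) reduces to the known fact that only the translates of $\mu$ give equality in Talagrand's inequality.
\end{remark}

\section{Applications to semimartingale drifts, and to Fisher information}\label{s5}
Over a short window, a stochastic integral lies essentially in the first chaos, whose weight is $1/2$. Theorem~\ref{slope} makes this precise, without assuming that the drift is bounded. Corollary~\ref{fisher} applies it to Brownian motion with a prescribed terminal law. Matrices carry the Hilbert-Schmidt norm.

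\subsection{The initial slope}
\begin{theorem}\label{slope}
Assume that $v_t=A_t+\int_0^t\sigma_sdB_s$, where $\sigma$ is predictable, $\E\int_0^1|\sigma_s|^2ds<\infty$, and $V_\delta(A)=o(\delta)$. Then
$$\lim_{\delta\to0}\frac{2\Ent(\nu|\mu)-P_\delta}\delta=\frac12\,\E\int_0^1|\sigma_s|^2ds .$$
\end{theorem}
The assumption on $A$ holds if $A$ is absolutely continuous, with a square integrable derivative. For instance, let $v_t=\beta(X_t)$, where $\beta$ is $C^2$ with bounded first and second derivatives. Then the limit is $\frac12\E\int_0^1|\nabla\beta(X_t)|^2dt$.
\begin{proof}
Set $a_t:=\int_0^t\sigma\,dB$. By It\^o's isometry and Fubini's theorem,
\begin{equation}\label{Vmart}
V_\delta(a)=\E\int_0^1|\sigma_s|^2\,(\delta\wedge(1-s))\,ds .
\end{equation}
Lemma~\ref{basic}(ii) then gives $\Delta_\delta(v)=\Delta_\delta(a)+o(\delta)$. It also shows that $\sigma\mapsto\Delta_\delta(a)/\delta$ is locally Lipschitz in $L^2(dt\otimes d\PP)$, uniformly in $\delta$. It is therefore enough to compute the limit of $\Delta_\delta(a)/\delta$ when $\sigma$ is bounded, and constant on each interval of a deterministic finite subdivision.

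Fix $m$, let $\delta\to0$, and consider either staircase in (\ref{sand}), say $\kappa$. We have $\E|\tilde a_t|^4=O(\delta^2)$ uniformly in $t$, so $\sum_k\E e_k^2=O(\delta^3)$. Since $\eps$ is arbitrary in Proposition~\ref{key}, $\Delta_\kappa(a)=Q_\kappa(a)+o(\delta)$.

Next, $a_t\in\C_1(\kappa(t))$ unless $[\kappa(t),t]$ meets the subdivision. The exceptional $t$ form a set of measure $O(\delta)$, so $Q_\kappa(a)=\frac12V_\kappa(a)+O(\delta^2)$. By (\ref{sand}),
$$\tfrac12V_{\delta-h}(a)-o(\delta)\le\Delta_\delta(a)\le\tfrac12V_{\delta+h}(a)+o(\delta).$$
Divide by $\delta$, use (\ref{Vmart}), and finally let $m\to\infty$.
\end{proof}

\subsection{Entropy, Wasserstein distance and Fisher information}
For a probability density $f$ with respect to $\mathcal N$, set $\mathcal I(f):=4\int|\nabla\sqrt f|^2d\mathcal N$ if $\sqrt f\in W^{1,2}_{loc}$, and $\mathcal I(f):=+\infty$ otherwise.

\begin{corollary}\label{fisher}
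Let $f\mathcal N$ have finite entropy and mean $\bar x$, and let $d\nu:=f(X_1)\,d\mu$. Then $P_0=2\Ent(f\mathcal N|\mathcal N)$, $P_1=W_2^2(\mathcal N,f\mathcal N)$, and
$$\lim_{\delta\to0}\frac{P_0-P_\delta}\delta=\frac12\big(\mathcal I(f)-|\bar x|^2\big)\in[0,+\infty].$$
\end{corollary}
\begin{proof}
The value $P_0$ is clear. For $P_1$, note that $|x-y|_H\ge|x(1)-y(1)|$, with equality when $x$ and $y$ have the same bridge. Under both $\mu$ and $\nu$, the bridge is a Brownian bridge independent of the endpoint. This gives the value $P_1$.

We recall classical properties of the drift (see \cite{Le}). Set $u_t(x):=\int f(x+\sqrt{1-t}\,z)\,d\mathcal N(z)$. Then $v_t=\nabla\log u_t(X_t)$, and $v_0=\bar x$. Since $\nabla u_t(X_t)$ is a $\mu$-martingale on $[0,1)$, $v$ is a $\nu$-martingale there. It is square integrable by (\ref{follmer}). By It\^o's formula, $dv_t=\sigma_tdB_t$ with $\sigma_t=\nabla^2\log u_t(X_t)$.

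With $t=e^{-2r}$, and $T_r$ the Mehler semigroup on $\R^d$, we have $\E|v_t|^2=e^{2r}\mathcal I(T_rf)$. This is at most $\mathcal I(f)$, by the commutation $\nabla T_r=e^{-r}T_r\nabla$ and the Cauchy-Schwarz inequality. It tends to $\mathcal I(f)$ as $t\to1$, by lower semi-continuity of $\mathcal I$. Hence
$$\E\int_0^1|\sigma_t|^2dt=\mathcal I(f)-|\bar x|^2 .$$
If this is finite, Theorem~\ref{slope} applies.

Otherwise, fix $T<1$, and consider the same problem on $[0,T]$, for the law of $X|_{[0,T]}$. Theorem~\ref{slope} holds there by Brownian scaling. An admissible $w$ for that problem is a function of $X|_{[0,T]}$ and of the $\xi_k$. It is thus independent, jointly with $\F_T$, of the increments of $B$ after $T$. Extended by $w_t:=0$ for $t>T$, it belongs to $\A_\delta$, and $2\langle v,w\rangle-\|w\|^2$ is unchanged. Hence $\liminf\Delta_\delta/\delta\ge\frac12\E\int_0^T|\sigma_t|^2dt$. Let $T\to1$.
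\end{proof}

\section{Stochastic differential equations with irregular drifts}\label{s6}
In Theorem~\ref{slope}, if $\sigma\neq0$, the price is asymptotically one half of the bound $V_\delta$ of Lemma~\ref{basic}. Irregular drifts charge the higher chaoses. The ratio becomes $2/3$ for a drift with jumps (Theorem~\ref{jump}), and $1$ for Tsirelson's drift (Theorem~\ref{tsi}). In the whole section, $d=1$.

\subsection{A formula for the quadratic form}
Let $(\Gamma,\Gamma_r)$ be a Gaussian pair with standard marginals and correlation $r$, independent of $X$. Consider a square integrable variable $Y=\phi\big((B_u-B_s)/\sqrt{u-s}\big)$, where $u>s$, and $\phi$ is an $\F_s$-measurable random function. Let $c_j$ be the expected squared norm of the $j$-th Hermite component of $\phi$. Then
$$D(r):=\frac12\E|\phi(\Gamma)-\phi(\Gamma_r)|^2=\sum_{j\ge1}(1-r^j)c_j .$$
Since $\int_0^1(1-r^j)dr=j/(j+1)$, we obtain
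\begin{equation}\label{D}
\sum_{n\ge0}\frac{\dist(Y,\C_n(s))^2}{(n+1)(n+2)}=\int_0^1D(r)\,dr,\qquad\dist(Y,\C_0(s))^2=D(0).
\end{equation}

\subsection{Drifts with jumps}
\begin{theorem}\label{jump}
Let $\beta=\beta_0+\beta_1$, where $\beta_0$ is bounded and Lipschitz, and $\beta_1=\sum_{i=1}^Nj_i1_{[x_i,\infty)}$, with $N\ge1$, distinct $x_i$, and $j_i\ne0$. Let $\nu$ be the law of the solution to $dX_t=dB_t+\beta(X_t)dt$, $X_0=0$. Denote by $\ell_T(x)$ the expected local time of $X$ at $x$, up to time $T$. Then, as $\delta\to0$,
$$\Delta_\delta\sim\frac23\,V_\delta\sim\frac{2\sqrt\delta}{3\sqrt\pi}\,\sum_{i=1}^Nj_i^2\,\ell_1(x_i).$$
\end{theorem}
\begin{proof}
By Tanaka's formula,
$$\ell_T(x)=\E|X_T-x|-|x|-\E\int_0^T\operatorname{sgn}(X_t-x)\beta(X_t)\,dt .$$
So $\ell$ is bounded and jointly continuous. The sum $L:=\sum_ij_i^2\ell_1(x_i)$ is positive, since $\nu$ is equivalent to $\mu$.

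Set $a_t:=\beta_1(X_{t-\delta}+B_t-B_{t-\delta})$ for $t>\delta$, and $a_t:=0$ otherwise. For $t>\delta$, we have $a_t=\beta_1(X_t)$ unless $X_t$ is within $\delta\sup|\beta|$ of some $x_i$. By the occupation formula, $\|a-\beta_1(X)\|^2=O(\delta)$. Also $V_\delta(\beta_0(X))=O(\delta)$. Thus $V_\delta(v-a)=O(\delta)$.

By (\ref{D}), $Q_\delta(a)=\int_0^1D_\delta(r)dr$ and $V_\delta(a)=D_\delta(0)$, where
$$D_\delta(r):=\frac12\,\E\int_\R\big|\beta_1(x+\sqrt\delta\,\Gamma)-\beta_1(x+\sqrt\delta\,\Gamma_r)\big|^2\ell_{1-\delta}(x)\,dx .$$
Divided by $\sqrt\delta$, the inner integral is bounded by a constant times $|\Gamma-\Gamma_r|$, and it tends to $L|\Gamma-\Gamma_r|$. As $\E|\Gamma-\Gamma_r|=2\sqrt{(1-r)/\pi}$, dominated convergence gives
$$V_\delta(a)\sim L\sqrt{\delta/\pi},\qquad Q_\delta(a)\sim\tfrac23L\sqrt{\delta/\pi}.$$
The same equivalents hold for $v$, because $\sqrt{Q_\delta}\le\sqrt{V_\delta}$ are seminorms. We conclude by Theorem~\ref{main}, letting $\delta\to0$ and then $\eps\to0$.
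\end{proof}

\subsection{Tsirelson's equation}
Set $u_k:=2^{-k}$, and denote by $\{x\}$ the fractional part of $x$. Tsirelson's drift is given, for $k\ge1$ and $t\in(u_k,u_{k-1}]$, by
$$v_t=\vartheta_k:=\big\{(X_{u_k}-X_{u_{k+1}})/u_{k+1}\big\}.$$
The equation $dX_t=dB_t+v_tdt$ has a unique law $\nu$, under which each $\vartheta_k$ is uniform on $[0,1)$, and it has no strong solution \cite[Chapter IX, \S3]{RY}. By \cite[Theorem 3]{La}, the optimal plan for $\delta=0$ is therefore not induced by a map.

\begin{theorem}\label{tsi}
For Tsirelson's equation, as $\delta\to0$,
$$\Delta_\delta\sim V_\delta\sim\frac\delta{24}\log_2\frac1\delta .$$
\end{theorem}
\begin{proof}
The intervals $(u_k,u_{k-1}]$ with $u_{k+1}<\delta$ lie in $[0,4\delta]$. They contribute $O(\delta)$ to $Q_\delta$ and to $V_\delta$.

Let $u_{k+1}\ge\delta$. On $(u_k,u_{k-1}]$, only the times $t$ with $s:=t-\delta<u_k$ contribute. Write $s=u_k-\delta y$ with $y\in(0,1)$, so that $s>u_{k+1}$. Then
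$$v_t=\big\{\chi+(B_{u_k}-B_s)/u_{k+1}\big\},\qquad\chi:=\big\{\vartheta_{k+1}+(B_s-B_{u_{k+1}})/u_{k+1}\big\}.$$
The variable $\chi$ is $\F_s$-measurable and uniform. For such a variable,
$$\E|\{\chi+x\}-\{\chi+x'\}|^2=\Psi(x-x'),\qquad\Psi(x):=\{x\}(1-\{x\}).$$
By (\ref{D}), the interval contributes $\delta\,q(2^{k+1}\sqrt\delta)$ to $Q_\delta$, where
$$q(z):=\frac12\int_0^1\!\!\int_0^1\E\,\Psi\big(z\sqrt y\,(\Gamma-\Gamma_r)\big)\,dr\,dy .$$
The function $\Psi$ is periodic with mean $1/6$, and $\Psi(x)\le|x|$. Hence $q$ is bounded, $q(z)\le z$, and $q(z)\to1/12$ as $z\to\infty$.

The indices with $2^{k+1}\sqrt\delta<1$ contribute $O(\delta)$, by a geometric sum. The others satisfy $1\le2^{k+1}\sqrt\delta\le\delta^{-1/2}$, and there are $\frac12\log_2(1/\delta)+O(1)$ of them. Therefore $Q_\delta\sim\frac\delta{24}\log_2(1/\delta)$. The same computation with $r=0$ gives the same equivalent for $V_\delta$. Theorem~\ref{main} ends the proof.
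\end{proof}

\end{document}
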